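# Active Sequential Mean Estimation at the Wald Width, for Any Model and Any Query Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for active sequential prediction-powered mean estimation when the model and the query policy are updated in an arbitrary way. The usual Wald interval needs the accumulated variance to stabilize, and its coverage can otherwise tend to zero. The Freedman-type bound of Sfyraki & Wang (2026) needs no stability, but carries an iterated logarithm and a large constant. We show that neither price is necessary. We construct an interval that is valid in finite samples for every bounded sequence with a common conditional mean, and whose half-width on *every* sample path is the Wald half-width plus $O(\log^2T/T)$. Its center is an average with weights chosen by a no-regret rule, which requires no estimate of any conditional variance. The same rule gives an empirical Bernstein inequality for martingales with no iterated logarithm. It also gives a multivariate central limit theorem with no stability condition.

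## 1 Introduction

Estimating a mean from independent observations comes with a familiar benchmark: the sample mean plus or minus $z_{1-\alpha/2}\hat\sigma/\sqrt T$. Recent work attains this width asymptotically while keeping a finite-sample guarantee (Ming et al., 2026; Martinez-Taboada & Ramdas, 2026). Some of these intervals remain valid under martingale dependence, but their efficiency is proved for i.i.d. data.

Active statistical inference (Zrnic & Candès, 2024) produces observations that are not i.i.d. Both the model and the rule for querying labels are retrained as labels arrive, so the variance of each observation is unknown, random, and correlated with earlier errors. Sfyraki & Wang (2026) gave a non-asymptotic analysis of this setting. Their bound has leading term $4\sqrt{S_T\log(\log T/\delta)}/T$, where $S_T$ is the sum of the conditional variances. Their experiments report the much narrower Wald interval. This raises the question of whether the Wald width can be guaranteed with no assumption on how the model and the policy evolve.

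In this work, we answer the question affirmatively. Sfyraki & Wang use no-regret learning to choose the query probability. We use it to choose the *weight* of each observation, and leave the data collection untouched. For observations bounded by $G$, the resulting weighted average $\hat w$ satisfies
$$
\Pr\left(|\hat w-\mu|\le z_{1-\alpha/2}\frac{\hat\sigma}{\sqrt T}+\frac{CG\log T\,\log(T/\alpha)}{T}\right)\ge1-\alpha ,
$$
where $\hat\sigma^2$ is the ordinary sample variance and $C$ is an absolute constant (Theorem 2). Centered at the unweighted average, the same interval can have coverage tending to zero (Proposition 1).

Furthermore, with $\sqrt{2\log(2/\alpha)}$ in place of the Gaussian quantile, all logarithms of $T$ disappear (Theorem 1). A matrix version of the rule handles unbounded vector observations (Theorem 3). The proofs use only the martingale structure, so the results also apply to treatment effects and policy values in adaptive experiments with known propensities.

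## 2 Preliminaries and Notation

The pairs $(x_t,y_t)$, $t\in[T]$, are i.i.d., the horizon $T$ is fixed, and the target is $\mu=\mathbb E[y_t]$. Let $\mathcal F_t$ contain everything observed up to round $t$. The model $f_t$ and the query policy $\pi_t>0$ are arbitrary $\mathcal F_{t-1}$-measurable functions. The label is queried when $\xi_t\sim\mathrm{Bernoulli}(\pi_t(x_t))$ equals one, and
$$
g_t:=f_t(x_t)+\big(y_t-f_t(x_t)\big)\frac{\xi_t}{\pi_t(x_t)} .
$$
Until Section 6, we assume only that $(g_t)$ is adapted and that
$$
\mathbb E[g_t\mid\mathcal F_{t-1}]=\mu,\qquad |g_t|\le G \tag{1}
$$
for a known $G$. For example, suppose that labels and predictions lie in $[0,1]$, that the label budget is $T_b$, and that the policy puts weight $\lambda$ on the uniform rule $T_b/T$. Then one can take $G=T/(\lambda T_b)$.

We write $\bar g_t=\frac1t\sum_{s\le t}g_s$, with $\bar g_0=0$, and
$$
\hat\sigma^2=\frac1T\sum_{t=1}^T(g_t-\bar g_T)^2,\qquad S_T=\sum_{t=1}^T\mathbb E[(g_t-\mu)^2\mid\mathcal F_{t-1}].
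$$
The standard normal distribution function and density are $\Phi$ and $\phi$. The estimator of Zrnic & Candès is $\bar g_T$, and the Wald interval is $\bar g_T\pm z_{1-\alpha/2}\hat\sigma/\sqrt T$.

A classical optional-stopping argument shows that a better analysis of $\bar g_T$ cannot answer our question.

> **Proposition 1.** There are instances with $\pi_t\equiv1/2$ and $G=1$ in which, with probability tending to one as $T\to\infty$,
> $$\bar g_T-\mu\ge\frac{\sqrt{S_T\log\log T}}{T},\qquad S_T\ge\max\{T\hat\sigma^2,\ \log^5T\}.$$
> In particular, the coverage of the Wald interval tends to zero, even if its half-width is multiplied by a constant and increased by $O(\log^2T/T)$.

In these instances, the model becomes accurate just when the accumulated error is large, and the error is frozen in place. However, the later observations still have mean $\mu$, and their small variance makes them very informative. An estimator that gives them more weight can recover.

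## 3 Related Work

**Active Statistical Inference.** Zrnic & Candès (2024), building on prediction-powered inference (Angelopoulos et al., 2023), prove asymptotic normality of $\bar g_T$ when the average conditional variance converges. Sfyraki & Wang (2026) bound its error with Freedman's inequality. Proposition 1 shows that their iterated logarithm is necessary for that estimator.

**Adaptive Weighting.** Spending a unit variance budget through predictable weights is the idea behind self-designing trials (Fisher, 1998). It also underlies the stabilized estimators of Luedtke & van der Laan (2016), Hadad et al. (2021) and Bibaut et al. (2021). These methods need conditional variances that have a known form or can be estimated consistently. For example, the variance estimator of Bibaut et al. requires a convergent outcome model and an entropy bound on the policy class. Zhang et al. (2020) instead use large i.i.d. batches. Our contribution to this line is a weighting rule whose guarantees hold for every individual sequence.

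**Non-Asymptotic Confidence Intervals.** Maurer & Pontil (2009) prove an empirical Bernstein inequality for independent data. Martingale versions that adapt to the realized variance pay at least an iterated logarithm (Howard et al., 2021). The fixed-horizon betting intervals of Waudby-Smith & Ramdas (2024) and Voráček & Orabona (2025) avoid it under i.i.d. sampling. Closest to Theorem 2 is the work of Martinez-Taboada & Ramdas (2026), whose interval is valid under (1) and has the Gaussian limiting width for i.i.d. data. Our width guarantee has no distributional assumption.

Our proofs borrow two standard devices. The first is the empirical Bernstein supermartingale (Fan et al., 2015; Howard et al., 2021). The second is the use of a Gaussian tail probability at the remaining variance as a potential, as in Lindeberg-type arguments (Bolthausen, 1982).

## 4 Non-asymptotic Analysis of the Weighted Mean Estimator

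We consider estimators of the form
$$
\hat w=\frac1{A_T}\sum_{t=1}^Ta_tg_t,\qquad A_n:=\sum_{t\le n}a_t,
$$
where $a_t>0$ is determined by $g_1,\dots,g_{t-1}$. Define the residuals $e_t:=(g_t-\bar g_{t-1})/(2G)\in[-1,1]$ and let $Q_n:=\sum_{t\le n}e_t^2$.

We want to make $A_T$ large while keeping $\sum_ta_t^2e_t^2$ close to one. The best constant weight in hindsight is $Q_T^{-1/2}$. It minimizes the sum of the convex losses $\ell_t(a)=a^3e_t^2/3-a/T$ over $a\ge0$. Following the gradient flow of each part of $\ell_t$ for time $\eta>0$ gives the rule
$$
b_0=0,\qquad a_t=b_{t-1}+\frac\eta T,\qquad b_t=\frac{a_t}{1+\eta a_te_t^2}. \tag{2}
$$
This is also the covariance recursion of a Kalman filter with a random-walk state.

For any weights, define the budget spent in round $t$ and the budget remaining after it by
$$
\omega_t:=\frac{a_t^2e_t^2}{1+\eta a_te_t^2},\qquad v_t:=1-\sum_{s\le t}\omega_s. \tag{3}
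$$
The following two lemmas hold for every real sequence $(e_t)$.

> **Lemma 1.** Under (2), for every $n\in[T]$:
>
> (a) $v_n=1-n/T+b_n/\eta>0$ and $a_n\le\eta\,(n/T)\sqrt{v_{n-1}}$.
>
> (b) $\sum_{t\le n}a_t\omega_t\le2A_n/T$.
>
> (c) For every $u>0$ and all $\epsilon_1,\dots,\epsilon_n\in[0,1]$,
> $$\frac{2A_n}T\ge\frac{3un}T-u^3Q_n-\frac{9u^2}{4\eta}+\sum_{t\le n}\epsilon_t(a_t-3u)\omega_t .$$

Part (a) says that the budget is never overspent. Part (c) is a regret bound against the constant weight $u$, and it has the following consequence.

> **Lemma 2.** Under (2),
> $$\frac T{A_T}\le\sqrt{Q_T}+\frac9{4\eta}.$$
> More generally, partition $[T]$ into intervals of lengths $n_j$, and let $s_j^2$ be the average of $e_t^2$ over the $j$-th interval. Then
> $$A_T\ge\sum_j\frac{n_j}{s_j\sqrt T+9T/(4\eta n_j)} .$$

Thus the rule loses only an additive constant against a weight tuned with knowledge of $Q_T$. No union bound over the scales of the variance is needed, and this is what removes the iterated logarithm.

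> **Theorem 1.** Assume (1). Let $\delta\in(0,1/2]$ and $L=\log(2/\delta)$, and use (2) with $\eta=1/\sqrt{8L}$. With probability at least $1-\delta$,
> $$|\hat w-\mu|\ \le\ 2G\left(\frac{\sqrt{2L}}{A_T}+\frac{1+4L}T\right)\ \le\ \hat\sigma\sqrt{\frac{2L}T}+\frac{30GL}T. \tag{4}$$
> The second inequality holds on every sample path. Moreover, with probability at least $1-2\delta$,
> $$|\hat w-\mu|\le\frac{2\sqrt{S_TL}+33GL}{T}.$$

The right side of (4) has the form and the leading constant of the Maurer–Pontil inequality for independent data. The last display has the form of Freedman's inequality, with the random $S_T$ in place of a bound fixed in advance.

The middle term of (4) can be much smaller than the right side when the model improves. If $e_t^2$ averages $s^2$ over the second half of the rounds, Lemma 2 gives $1/A_T\le2s/\sqrt T+9/(\eta T)$, however poor the model was in the first half.

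## 5 Policy of Spending the Variance Budget

We now replace $\sqrt{2L}$ by the Gaussian quantile. The first step is a Gaussian tail bound whose correction terms are all observable.

> **Lemma 3.** Assume (1). Let $K\ge2$, $\eta=1/(5K)$ and $\kappa=9K^2$. Let $(a_t)$ be any predictable weights with $0\le a_t\le\eta(t/T)\sqrt{v_{t-1}}$. For every $z>0$, with probability at least $1-2\Phi(-z)-4Te^{-K^2/2}$,
> $$\left|\sum_{t=1}^Ta_t\frac{g_t-\mu}{2G}\right|\le z+\kappa\sum_{t=1}^T\frac{a_t\omega_t}{v_{t-1}}+K\sqrt{v_T}+\frac{K^2A_T}{10T}.$$

The term $K\sqrt{v_T}$ charges for unspent budget, which rule (2) can leave behind if the variance drops near the horizon. We therefore end with a phase in which the ratio $a_t/\sqrt{v_{t-1}}$ grows geometrically. Either this phase spends the budget, or it collects enough extra weight to pay for what remains.

> **Algorithm 1.** Given $T\ge3$ and $\alpha\in(0,1/2]$:
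>
> 1. Set $K=\sqrt{2\log(4T^2/\alpha)}$, $\eta=1/(5K)$ and $\kappa=9K^2$. Define $z$ by $\Phi(-z)=\frac\alpha2(1-\frac1T)$, and set $M=4\kappa(\log T)/z$.
> 2. *Phase I.* Use rule (2) as long as the resulting weight satisfies $t+MA_t\le T$. Let $n$ be the last such round, with $n=0$ if there is none.
> 3. *Phase II.* For $t>n$, use $a_t=\gamma_t\sqrt{v_{t-1}}$, where $\gamma_t=\eta\,T^{-2(T-t)/(T-n)}$ and $v_t$ is given by (3).
> 4. Output $\hat w=\sum_ta_tg_t/A_T$.

The test in Phase I does not involve $g_t$, so all the weights are predictable. The algorithm is deterministic and makes one pass over $(g_t)$.

> **Theorem 2.** There is an absolute constant $C$ such that, for all $T\ge3$, all $\alpha\in(0,1/2]$ and every sequence satisfying (1), the output of Algorithm 1 obeys
> $$\Pr\left(|\hat w-\mu|\le z_{1-\alpha/2}\frac{\hat\sigma}{\sqrt T}+\frac{CG\log T\,\log(T/\alpha)}T\right)\ge1-\alpha .$$

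The leading term is the efficient width for i.i.d. data, and some remainder is unavoidable. To see this, let the $g_t/G$ be i.i.d. $\mathrm{Bernoulli}(p)$. On the all-zero sequence, a valid deterministic interval must contain $Gp$ whenever $(1-p)^T>\alpha$. Its length is then at least $G(1-\alpha^{1/T})$, which is of order $G\log(1/\alpha)/T$ for $T\ge\log(1/\alpha)$.

Hence the remainder in Theorem 1 has the optimal order, and that in Theorem 2 is optimal up to logarithms. We do not know whether these logarithms can be removed. The constant $C$ from our proof is large, so Theorem 1 gives the shorter interval at moderate sample sizes. Both theorems concern a fixed horizon, and $\hat w$ need not be exactly unbiased.

For the mixture policy of Section 2 and fixed $\alpha$, the remainder is $O(\log^2T/(\lambda T_b))$. When the Wald width is of order $T_b^{-1/2}$, the remainder is negligible for every $\lambda\gg\log^2T/\sqrt{T_b}$. In this range, comparing query policies by their Wald widths, as Sfyraki & Wang do, amounts to first order to comparing valid intervals. This holds even if the model and the uncertainty predictor never converge.

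## 6 Unbounded and Vector-Valued Labels

Now let $g_t\in\mathbb R^d$ satisfy $\mathbb E[g_t\mid\mathcal F_{t-1}]=\mu$. The dimension is fixed, and the law of the sequence may depend on $T\ge3$. Put $e_t=g_t-\bar g_{t-1}$, and let $\hat\Sigma=\frac1T\sum_t(g_t-\bar g_T)(g_t-\bar g_T)^\top$. The matrix form of (2) is
$$
\mathbf b_0=\frac\eta{\log T}I,\qquad\mathbf a_t=\mathbf b_{t-1}+\frac\eta TI,\qquad\mathbf b_t=\big(\mathbf a_t^{-1}+\eta e_te_t^\top\big)^{-1}.
$$
Here we fill the unspent budget with an independent $N\sim\mathcal N(0,I)$, a device familiar from martingale limit theory (Dvoretzky, 1972). With $\mathbf A=\sum_t\mathbf a_t$, set
$$
\hat w=\mathbf A^{-1}\Big(\sum_{t=1}^T\mathbf a_tg_t+(\mathbf b_T/\eta)^{1/2}N\Big).
$$

> **Theorem 3.** Choose a deterministic $\eta=\eta_T>0$ with $\eta^2\,\mathbb E\max_t\|g_t\|^2\to0$. Then $\mathbf A(\hat w-\mu)\to\mathcal N(0,I)$ in distribution. Moreover, on every sample path,
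> $$\mathbf A^{-1}\preceq\frac{\hat\Sigma^{1/2}}{\sqrt T}+\frac{\big(\eta^{-1}+3\max_t\|g_t\|\big)\sqrt{\log T}}T\,I. \tag{5}$$

The ellipsoid $\{m:\|\mathbf A(\hat w-m)\|^2\le\chi^2_{d,1-\alpha}\}$ therefore has asymptotically exact coverage. Suppose that the $p$-th moments of $\|g_t\|$ are uniformly bounded for some $p>2$, and take $\eta=T^{-\beta}$ with $1/p<\beta<1/2$. Then each ordered semi-axis is at most that of the Wald ellipsoid plus $o_P(T^{-1/2})$.

The noise term can be omitted whenever the observable matrix $\mathbf b_T/\eta$ tends to zero in probability. For $d=1$ and every $k\in[T]$, we have
$$
\frac{\mathbf b_T}\eta\le\frac kT+\frac1{\eta^2\sum_{t>T-k}e_t^2}. \tag{6}
$$
So in one dimension the noise matters only if the variance dies out near the horizon.

## A Proof of the theoretical result in Section 2

**Proof of Proposition 1.** Let $y_t\equiv0$, and consider the simple random walk $W_t=\sum_{s\le t}(1-2\xi_s)$. Let $\tau$ be the first $t\in[T]$ with $W_t\ge\sqrt{t\log\log T}$, or $T$ if there is none. Take $f_t\equiv\mathbf 1\{t\le\tau\}$, which is predictable. Then $g_t=(1-2\xi_t)\mathbf 1\{t\le\tau\}$, so $\bar g_T=W_\tau/T$ and $T\hat\sigma^2\le\tau=S_T$.

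The theorem of Darling & Erdős (1956) implies
$$
\max_{t\le m}W_t/\sqrt t=(1+o_P(1))\sqrt{2\log\log m}.
$$
Apply it with $m=T$ and with $m=\lceil\log^5T\rceil$. With probability tending to one, the boundary is crossed by round $T$ but not by round $\lceil\log^5T\rceil$. ∎

## B Proofs of the theoretical results in Section 4

In Appendices B and C we rescale so that $G=1/2$. Write $r_t=g_t-\mu$ and $\Delta_t=\mu-\bar g_{t-1}$. Then $e_t=r_t+\Delta_t$, the variable $\Delta_t$ is predictable, and $|r_t|,|e_t|,|\Delta_t|\le1$.

We use two elementary facts. First, for $X,Y\ge0$ and $W\ge1$,
$$
X^2+Y\ge W^2\ \Longrightarrow\ X+Y\ge W. \tag{7}
$$
Indeed, if $X<W$, then $Y\ge(W-X)(W+X)\ge W-X$.

Second, the usual update formula for the sample variance gives $T\hat\sigma^2=\sum_t(1-1/t)e_t^2$. Since $|e_1|\le1/2$, the Cauchy–Schwarz inequality yields
$$
Q_T-T\hat\sigma^2=\sum_t\frac{e_t^2}t\le\sqrt{Q_T}\Big(\frac14+\sum_{t\ge2}\frac1{t^2}\Big)^{1/2}\le\sqrt{Q_T}.
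$$
Solving this quadratic inequality, we get
$$
\sqrt{Q_T}\le\hat\sigma\sqrt T+1. \tag{8}
$$

**Proof of Lemma 1.** By (2), we have $0<b_t\le a_t\le\eta t/T$ and
$$
\omega_t=a_tb_te_t^2=(a_t-b_t)/\eta .
$$

(a) Since $a_t-b_t=b_{t-1}-b_t+\eta/T$, telescoping gives $\sum_{t\le n}\omega_t=n/T-b_n/\eta$. Put $p=n/T$ and $s=a_n/\eta\le p$, so that $v_{n-1}=1-p+s$. The function $s\mapsto s^2/(1-p+s)$ is increasing and equals $p^2$ at $s=p$. This gives the bound on $a_n$.

(b) Using $a_t^2-b_{t-1}^2\le2\eta a_t/T$, we obtain the stronger bound
$$
\sum_{t\le n}(a_t+b_t)\omega_t=\frac1\eta\sum_{t\le n}(a_t^2-b_{t-1}^2)-\frac{b_n^2}\eta\le\frac{2A_n}T-\frac{b_n^2}\eta. \tag{9}
$$

(c) By the AM–GM inequality,
$$
(1-\epsilon_t)a_t+b_t+\frac{u^3}{a_tb_t}\ge3u(1-\epsilon_t)^{1/3}\ge3u(1-\epsilon_t).
$$
Multiplying by $\omega_t$ and summing gives
$$
\sum_{t\le n}(a_t+b_t)\omega_t\ge3u\Big(\frac nT-\frac{b_n}\eta\Big)-u^3Q_n+\sum_{t\le n}\epsilon_t(a_t-3u)\omega_t.
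$$
Combine this with (9) and $b_n^2-3ub_n\ge-9u^2/4$. ∎

**Proof of Lemma 2.** Apply Lemma 1(c) with $\epsilon_t=0$ and $u=A_n/n$. This gives $1\le u^2TQ_n/n+9uT/(4\eta n)$. By (7),
$$
\frac n{A_n}\le\sqrt{\frac{TQ_n}n}+\frac{9T}{4\eta n}. \tag{10}
$$
Taking $n=T$ proves the first claim.

Both maps in (2) are increasing. Hence the weights on any interval are at least those obtained by restarting from $b=0$ at the beginning of that interval. Apply (10) to each restarted sequence and sum over the intervals. ∎

**Proof of Theorem 1.** Let $\theta=\sqrt{2L}$, so that $\theta a_t\le\theta\eta=1/2$. For $|s|<1$, the power series of the logarithm gives $\log(1+s)\ge s-s^2/(2(1-|s|))$. Therefore
$$
\mathbb E\left[\exp\Big(\pm\theta a_te_t-\frac{\theta^2a_t^2e_t^2}{2(1-\theta a_t)}\Big)\,\Big|\,\mathcal F_{t-1}\right]\le1\pm\theta a_t\Delta_t\le e^{\pm\theta a_t\Delta_t}.
$$
Dividing each exponential by the right side and multiplying over $t$ gives a nonnegative supermartingale for each sign. By Markov's inequality, with probability at least $1-\delta$,
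$$
\theta\Big|\sum_ta_tr_t\Big|\le L+\frac{\theta^2}2\sum_t\frac{a_t^2e_t^2}{1-\theta a_t}.
$$
Each summand satisfies
$$
\frac{a_t^2e_t^2}{1-\theta a_t}\le\omega_t\frac{1+\eta a_t}{1-\theta a_t}\le\omega_t\big(1+2(\eta+\theta)a_t\big).
$$
By Lemma 1(a) and (b), the sum is at most $1+4(\eta+\theta)A_T/T$. Dividing by $\theta A_T$ gives
$$
|\hat w-\mu|\le\frac\theta{A_T}+\frac{1+4L}T .
$$
By Lemma 2 and (8), the right side is at most $(\theta\hat\sigma\sqrt T+\theta+1+13L)/T$. Since $L\ge\log4$, we have $\theta+1\le2L$. This proves (4).

Finally, $e^s\le1+2s$ on $[0,1]$, so $\mathbb E\exp(\sum_tr_t^2-2S_T)\le1$. With probability at least $1-\delta$, we therefore have $T\hat\sigma^2\le\sum_tr_t^2\le2S_T+L$. Substituting in (4) gives the bound $(2\sqrt{S_TL}+(15+\sqrt2)L)/T$, which proves the last claim. ∎

## C Proofs of the theoretical results in Section 5

**Proof of Lemma 3.** Let $\rho_t=a_t/\sqrt{v_{t-1}}\le\eta\le1/10$. Since $\omega_t\le\rho_t^2v_{t-1}$, every $v_t$ is positive. Define
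$$
Z_t=\frac1{\sqrt{v_t}}\left(-z+\sum_{s\le t}\Big[a_sr_s-\kappa\frac{a_s\omega_s}{v_{s-1}}-Ka_s\rho_s\Delta_s^2\Big]\right).
$$
We claim that
$$
\mathbb E[\Phi(Z_t)\mid\mathcal F_{t-1}]\le\Phi(Z_{t-1})+e^{-K^2/2}. \tag{11}
$$
Fix $t$, drop the subscript, and write $Z=Z_{t-1}$. With $\nu=\omega_t/v_{t-1}$ and $p=\kappa\rho\nu+K\rho^2\Delta^2\ge0$, we have
$$
Z_t=\frac{Z+\rho r-p}{\sqrt{1-\nu}},\qquad(1-\eta\rho)\rho^2e^2\le\nu\le\rho^2e^2 .
$$

*Case $|Z|>K$.* If $Z>K$, then $\Phi(Z_t)-\Phi(Z)\le\Phi(-K)$. If $Z<-K$, then $Z_t\le-K+\eta$. In both cases (11) follows from
$$
\Phi(-K+\eta)\le\tfrac12\exp(K\eta-K^2/2)\le\exp(-K^2/2).
$$

*Case $|Z|\le K$.* Define $h$ by $Z+h=(Z+\rho r)/\sqrt{1-\nu}$, so that $Z_t\le Z+h-p$. Let $q=\max\{|r|,|e|\}\le1$. Since $\nu\le1/100$, we can write $(1-\nu)^{-1/2}=1+\nu/2+\zeta$ with $0\le\zeta\le\nu^2$. Then $h=\rho r+(Z+\rho r)(\nu/2+\zeta)$, and
$$
\Big|h-\rho r-\tfrac12Z\rho^2e^2\Big|\le\rho^3q^2\big(\tfrac12K\eta+K\eta+\tfrac12+\eta^2\big)\le\rho^3q^2 .
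$$
It follows in turn that
$$
|h-\rho r|\le K\rho^2q^2,\qquad|h|\le1.2\rho q\le\frac{0.24}K,\qquad|h^2-\rho^2r^2|\le2.2K\rho^3q^2 .
$$
Also, $p\le\kappa\eta^3+K\eta^2=0.112/K$.

For $|s|\le1/(2K)$, the ratio $\phi(Z+s)/\phi(Z)=\exp(-Zs-s^2/2)$ lies in $[1/2,1.65]$. On this range,
$$
|\Phi'''(Z+s)|=|(Z+s)^2-1|\,\phi(Z+s)\le2K^2\phi(Z).
$$
Since $|h|+p\le1/(2K)$, we have $\Phi(Z_t)\le\Phi(Z+h)-p\,\phi(Z)/2$. Taylor's theorem now gives
$$
\begin{aligned}
\frac{\Phi(Z_t)-\Phi(Z)}{\phi(Z)}&\le h-\frac{Zh^2}2+\frac{K^2|h|^3}3-\frac p2\\
&\le\rho r+\frac{Z\rho^2(e^2-r^2)}2+2K^2\rho^3q^2-\frac p2,
\end{aligned}
$$
where we used $1+1.1K^2+0.576K^2\le2K^2$.

Conditionally on $\mathcal F_{t-1}$, we have
$$
\mathbb Er=0,\qquad\mathbb E(e^2-r^2)=\Delta^2,\qquad\mathbb Eq^2\le2\,\mathbb Ee^2,\qquad\mathbb Ep\ge8K^2\rho^3\,\mathbb Ee^2+K\rho^2\Delta^2.
$$
The Taylor bound thus has nonpositive conditional expectation. This proves (11).

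Now $Z_0=-z$ and $\mathbf 1\{Z_T>K\}\le\Phi(Z_T)+\Phi(-K)$. Summing (11) gives
$$
\Pr(Z_T>K)\le\Phi(-z)+(T+1)e^{-K^2/2}.
$$
The same argument applies to $(-g_t)$ with the same weights.

It remains to bound the terms involving $\Delta_t$. The $g_s$ lie in an interval of length one. For $t\ge2$, the Azuma–Hoeffding inequality gives
$$
\Pr(t\Delta_t^2>K^2/2)\le2e^{-(t-1)K^2/t}\le2e^{-K^2/2},
$$
while $\Delta_1^2\le1/4$. Outside these events, $\rho_t\le\eta t/T$ implies $\sum_tKa_t\rho_t\Delta_t^2\le K^2A_T/(10T)$. The failure probabilities add up to at most $2\Phi(-z)+4Te^{-K^2/2}$. ∎

**Proof of Theorem 2.** We prove the result, for $G=1/2$, with remainder $775K^2(\log T)/T$. This suffices because $K^2=O(\log(T/\alpha))$.

The parameters satisfy $K\ge2$ and $0.67\le z\le K$. Hence
$$
7.2\le M\eta\le11K\log T .
$$
If $n=0$, then $T<1+M\eta/T$. The remainder then exceeds one, and there is nothing to prove. So assume $n\ge1$. The test in Phase I fails at $t=T$, so $n\le T-1$.

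*Step 1: coverage.* In Phase I, the hypothesis of Lemma 3 holds by Lemma 1(a). In Phase II, it holds because $\gamma_t$ is convex in $t$ and is at most $\eta t/T$ at both $t=n$ and $t=T$. Our choices give $2\Phi(-z)+4Te^{-K^2/2}=\alpha$. Thus, with probability at least $1-\alpha$,
$$
|\hat w-\mu|\le\frac{z+P_1+P_2+K\sqrt{v_T}}{A_T}+\frac{K^2}{10T}, \tag{12}
$$
where $P_1$ and $P_2$ are the sums of $\kappa a_t\omega_t/v_{t-1}$ over the two phases. The rest of the proof is deterministic.

*Step 2: the length of Phase II.* Let $u=A_n/T$. We claim that
$$
Mu\le1-n/T\le6Mu. \tag{13}
$$
The left inequality is the test at round $n$. The test fails at round $n+1$, and $b_n+\eta/T\le2A_n$, so $T-n-1<3MA_n$. This gives the right inequality when $T-n\ge2$. When $T-n=1$, it follows from $MA_n\ge M\eta(T-1)/T\ge1$.

*Step 3: Phase I.* For $t\le n$, Lemma 1(a) and (13) give $v_t\ge1-n/T\ge\max\{Mu,1/T\}$. By Lemma 1(b), $P_1\le2\kappa/M\le z$. Set
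$$
\epsilon_t=\frac{3\kappa u}{zv_{t-1}}\le\frac3{4\log T}\le1 .
$$
Then $\sum_{t\le n}\epsilon_ta_t\omega_t=3uP_1/z$. Since $\omega_t/v_{t-1}\le\log(v_{t-1}/v_t)$, we also have
$$
\sum_{t\le n}\epsilon_t\omega_t\le\frac{3\kappa u}z\log T=\frac34Mu .
$$
Insert these in Lemma 1(c), divide by $u$, and use (13) and $Q_n\le Q_T$. We obtain
$$
u^2Q_T+u\Big(18M+\frac94M+\frac9{4\eta}\Big)\ge1+\frac{3P_1}z\ge\Big(1+\frac{P_1}z\Big)^2 .
$$
The bracket on the left is at most $21M$. Let $D=z(\sqrt{Q_T}+21M)$. By (7),
$$
z+P_1\le\frac{A_nD}T. \tag{14}
$$

*Step 4: Phase II.* For $t>n$,
$$
\frac{a_t\omega_t}{v_{t-1}}=\gamma_t\frac{v_{t-1}-v_t}{\sqrt{v_{t-1}}}\le2\gamma_t\big(\sqrt{v_{t-1}}-\sqrt{v_t}\big).
$$
Also, $K\le2\kappa\eta=2\kappa\gamma_T$. Summation by parts gives
$$
P_2+K\sqrt{v_T}\le2\kappa\Big(\gamma_n\sqrt{v_n}+\sum_{t>n}(\gamma_t-\gamma_{t-1})\sqrt{v_{t-1}}\Big).
$$
Here $\gamma_n=\eta/T^2=a_1/T\le u$, and by (13),
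$$
\gamma_t-\gamma_{t-1}\le\frac{2\log T}{T-n}\,\gamma_t\le\frac{2\log T}{MA_n}\,\gamma_t=\frac{z}{2\kappa A_n}\,\gamma_t .
$$
Since (14) implies $z/A_n\le D/T$, we conclude that
$$
P_2+K\sqrt{v_T}\le2\kappa u+\frac{z(A_T-A_n)}{A_n}\le2\kappa u+\frac{(A_T-A_n)D}T. \tag{15}
$$

*Step 5: conclusion.* By (14), (15) and $u\le A_T/T$, the right side of (12) is at most
$$
\frac{D+2\kappa+K^2/10}T=\frac{z\sqrt{Q_T}+756K^2\log T+18.1K^2}T .
$$
The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Hence
$$
z-z_{1-\alpha/2}\le\sqrt{\frac\pi2}\,\log\frac T{T-1}\le\frac2T.
$$
Together with (8) and $\hat\sigma\le1/2$, this gives $z\sqrt{Q_T}\le z_{1-\alpha/2}\hat\sigma\sqrt T+K+1$. Finally, $18.1K^2+K+1\le19K^2\log T$, which completes the proof. ∎

## D Proofs of the theoretical results in Section 6

We use the following theorem of McLeish (1974). Let $(\zeta_{T,j})$ be a real martingale difference array with $\mathbb E\max_j\zeta_{T,j}^2\to0$ and $\sum_j\zeta_{T,j}^2\to1$ in probability. Then $\sum_j\zeta_{T,j}\to\mathcal N(0,1)$ in distribution.

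**Proof of Theorem 3.** Let $c=1/\log T\le1$ and $m^2=\mathbb E\max_t\|g_t\|^2$. Define $r_t$ and $\Delta_t$ as before. By the Sherman–Morrison formula,
$$
\frac{\mathbf a_t-\mathbf b_t}\eta=\Omega_t:=\frac{\mathbf a_te_te_t^\top\mathbf a_t}{1+\eta e_t^\top\mathbf a_te_t}.
$$
Consequently,
$$
0\prec\mathbf b_t\preceq\mathbf a_t\preceq\eta(c+t/T)I\preceq2\eta I,\qquad\sum_t\Omega_t=(1+c)I-\mathbf b_T/\eta .
$$
Since $\max_t\eta e_t^\top\mathbf a_te_t\le8\eta^2\max_t\|g_t\|^2\to0$ in probability, we get
$$
\sum_t\mathbf a_te_te_t^\top\mathbf a_t=I-\mathbf b_T/\eta+o_P(1). \tag{16}
$$

Orthogonality of martingale differences gives $\mathbb E\|\Delta_t\|^2\le2m^2/t$ for $t\ge2$. The same bound holds for $\Delta_1=\mu$. Hence
$$
\mathbb E\sum_t\|\mathbf a_t\Delta_t\|^2\le4\eta^2m^2\sum_t\Big(\frac{c^2}t+\frac t{T^2}\Big)\le12\eta^2m^2\to0 .
$$
By Cauchy–Schwarz, (16) remains true with $r_t$ in place of $e_t$.

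Represent $N$ as $T^{-1/2}\sum_{j\le T}N_j$ with independent standard normal vectors $N_j$. Define a martingale difference array of length $2T$ by
$$
\zeta_t=\mathbf a_tr_t,\qquad\zeta_{T+j}=(\mathbf b_T/(\eta T))^{1/2}N_j .
$$
Its sum is $\mathbf A(\hat w-\mu)$. By the preceding paragraph and the law of large numbers, $\sum_j\zeta_j\zeta_j^\top\to I$ in probability. Moreover,
$$
\mathbb E\max_j\|\zeta_j\|^2\le16\eta^2m^2+\frac2T\,\mathbb E\max_j\|N_j\|^2\to0 .
$$
McLeish's theorem and the Cramér–Wold device give the normal limit.

To prove (5), note that $\mathbf a_t$ and $\mathbf b_{t-1}$ commute. Therefore
$$
\mathbf b_{t-1}^{-1}-\mathbf a_t^{-1}=\frac\eta T\,\mathbf b_{t-1}^{-1}\mathbf a_t^{-1}\succeq\frac\eta T\,\mathbf a_t^{-2}.
$$
Since $\mathbf b_t^{-1}-\mathbf a_t^{-1}=\eta e_te_t^\top$, telescoping gives
$$
\frac1T\sum_t\mathbf a_t^{-2}\preceq\sum_te_te_t^\top+\frac{\log T}{\eta^2}I\preceq T\hat\Sigma+\Big(9\max_t\|g_t\|^2+\eta^{-2}\Big)(\log T)\,I .
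$$
The last step uses $\sum_te_te_t^\top-T\hat\Sigma=\sum_te_te_t^\top/t$ and $\|e_t\|\le2\max_s\|g_s\|$.

The inverse and the square are operator convex, and the square root is operator monotone. Hence
$$
T\mathbf A^{-1}\preceq\frac1T\sum_t\mathbf a_t^{-1}\preceq\Big(\frac1T\sum_t\mathbf a_t^{-2}\Big)^{1/2}.
$$
Inequality (5) follows because $(T\hat\Sigma+sI)^{1/2}\preceq(T\hat\Sigma)^{1/2}+\sqrt s\,I$ for $s\ge0$. ∎

**Proof of (6).** The map $F_t(s)=s/(1+\eta se_t^2)$ is increasing and satisfies $F_t(s+s')\le F_t(s)+s'$ for $s,s'\ge0$. Induction over the last $k$ rounds gives
$$
\mathbf b_T\le\frac{\eta k}T+F_T\circ\dots\circ F_{T-k+1}(\mathbf b_{T-k})=\frac{\eta k}T+\Big(\mathbf b_{T-k}^{-1}+\eta\sum_{t>T-k}e_t^2\Big)^{-1}.
$$
Dropping $\mathbf b_{T-k}^{-1}$ and dividing by $\eta$ proves the claim. ∎
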